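\documentclass[prx,twocolumn,aps,nofootinbib]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{The possible shapes of the maxent entropy -- multiplicity, concavity and contact with Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If the history of a process restricts its future, the entropy in the maximum entropy principle (MEP) is obtained by counting the allowed paths with a given histogram, and it need not be Shannon's $H(p)$. Which functionals $S(p)$ arise in this way? We give the complete answer for a fixed finite number of states, time-homogeneous restrictions on paths, and entropy measured per time step. An upper semicontinuous $S$ with values in $[0,\infty)\cup\{-\infty\}$, not identically $-\infty$, arises if and only if it equals $H$ on a (possibly empty) union of faces of the probability simplex, and $H-S$ is at least a positive constant times a power of the distance to these faces. The paths can moreover be given Boltzmann weights for all energies, up to subexponential factors, if and only if $S$ is also concave. In that case, with all states allowed, the process can be made stationary and ergodic exactly when some maximum configuration gives every state positive probability. In particular, Tsallis entropy of every index above one is an exact counting entropy, R\'enyi entropy of order other than one never is, and some concave functionals between $0$ and $H$ are excluded only because they touch $H$ to infinite order.
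\end{abstract}

\maketitle

\section{Introduction}

Entropy entered statistical physics as the logarithm of a count. If $N$ samples are drawn independently from $W$ states, the number of sequences with relative frequencies $p$ is a multinomial factor. Its logarithm per sample tends to
\begin{equation}
H(p)=-\sum_{i=1}^W p_i\log p_i\quad .
\end{equation}
The {\em maximum entropy principle} (MEP) \cite{Jaynes} can be based on this count: the most likely frequencies balance $H$ against a linear energy term.

Once the past of a process restricts its future, the count changes. Hanel, Thurner and Gell-Mann obtained generalized entropies from deformed multinomial factors \cite{HTG}. Thurner, Corominas-Murtra and Hanel \cite{TCH} separated three faces of entropy, namely the information rate, the extensive entropy and the MEP-entropy. For the sample space reducing (SSR) process, which jumps down a staircase and is restarted at the bottom, they counted the paths and found
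\begin{equation}
S_{\rm SSR}=-\sum_{i=2}^W\left[p_i\log\frac{p_i}{p_1}+(p_1-p_i)\log\Big(1-\frac{p_i}{p_1}\Big)\right] .
\label{ssr}
\end{equation}
They concluded that such functionals must be derived separately for each class of processes. Later developments and more examples are found in \cite{HT,Korbel}.

Equation (\ref{ssr}) comes from a very simple rule and has little resemblance to $H$. This suggests the opposite question. {\em Given a functional $S(p)$, is there a process whose MEP-entropy is $S$?} Clearly $S$ must be non-negative wherever paths exist, and $S\le H$. We show that there is one further quantitative restriction, which limits how closely $S$ may approach $H$, and that nothing else is required apart from semicontinuity and, for Boltzmann-weighted paths, concavity.

The closest mathematical work is of two kinds. Grigorchuk, Quint and Shaikh \cite{GQS,GQ} study the same growth rate, under the name indicatrice of growth, for a given regular language. Kucherenko and Quas \cite{KQ} realize prescribed pressure functions on full shifts. Hou, Lin and Tian \cite{HLT} characterize all entropy spectra of continuous vector-valued observables on a transitive shift of finite type. In these two realization theorems the set of paths is simple, and the observable is designed and may depend on infinitely many time steps. In the MEP the observable is prescribed: it is the histogram, and only the set of paths can be designed. The comparison with $H$ then becomes the central issue. To our knowledge this inverse problem has not been treated before.

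Our construction uses hierarchies of blocks in the tradition of Grillenberger \cite{Grillenberger} and the method of types \cite{CT}. The idea of assembling a function from one subshift for each point of its graph, used in section \ref{general}, appears in dual form in \cite{KQ}.

We fix the notation. The states, or letters, form the set $\Omega=\{1,\dots,W\}$ with $W\ge2$. A path, or word, $x$ of length $|x|=N$ has histogram $k(x)$ and frequencies $\hat p(x)=k(x)/N$. Subwords consist of consecutive letters. The simplex $\Delta$ of distributions on $\Omega$ carries the distance $\|p-q\|=\frac12\sum_i|p_i-q_i|$. For non-empty $A\subseteq\Omega$ the {\em face} $\Delta_A$ consists of the distributions supported in $A$. The distance from $p$ to $\Delta_A$ is $\sum_{i\notin A}p_i$. We write $H$ also for the Shannon entropy of distributions on other finite sets.

Section \ref{results} states the results. Section \ref{necessity} derives the restrictions. Section \ref{blocks} constructs paths with a prescribed multiplicity, and section \ref{concave} equips them with probabilities. Section \ref{examples} treats particular entropies and section \ref{conclusions} concludes. Two estimates are proved in the appendices.

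\subsection{Three versions of the question \label{results}}

\subsubsection{Multiplicity}

A {\em phasespace} $\Lambda$ is a non-empty set of words that contains all subwords of its members, and in which every word can be prolonged on both sides. It is the language of a subshift. Closure under subwords expresses that the restrictions do not depend on time. The possible paths of any stationary process form a phasespace.

Let $\Lambda_N$ be the set of words of length $N$ in $\Lambda$, and let the multiplicity $M(k)$ be the number of words in $\Lambda$ with histogram $k$. The {\em MEP-entropy} of $\Lambda$ is
\begin{equation}
S_\Lambda(p)=\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\log\sum_{\|k/N-p\|<\delta}M(k)\quad ,
\label{def}
\end{equation}
where $\sum_ik_i=N$ and $\log0=-\infty$. This is the quantity $\frac1f\log M$ of \cite{TCH} with $f=N$ degrees of freedom, with the limit taken as in \cite{Lanford}. We call $\Lambda$ {\em regular} if $\liminf$ in place of $\limsup$ gives the same function.

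A functional $S:\Delta\to[0,\infty)\cup\{-\infty\}$ is {\em admissible} if it is upper semicontinuous, is not identically $-\infty$, and there are a union $F$ of faces, a constant $\kappa>0$ and an integer $m\ge1$ such that
\begin{equation}
S=H\ \ {\rm on}\ F\ ,\qquad S\le H-\kappa\rho^m\ \ {\rm on}\ \Delta\quad .
\label{contact}
\end{equation}
Here $\rho(p)$ is the distance from $p$ to $F$. We allow $F=\Delta$, and also $F=\emptyset$, in which case $\rho\equiv1$. Thus $S$ may touch $H$ only along whole faces and only to finite order.

\begin{theorem}\label{t1}
A functional $S$ is the MEP-entropy of a phasespace if and only if it is admissible. The phasespace can be chosen regular.
\end{theorem}

\subsubsection{The maximum entropy principle}

A maximum entropy principle also needs path probabilities. Let $S=S_\Lambda$. For energies $\ep\in\mathbb R^W$ put
\begin{equation}
\begin{split}
\Phi(\ep)&=\max_{p\in\Delta}\,[S(p)-\ep\cdot p]\quad ,\\
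g(x)&=\exp[-\ep\cdot k(x)-|x|\Phi(\ep)]\quad .
\end{split}
\label{weight}
\end{equation}
The maximizers are the {\em maximum configurations}. Note that $g(xy)=g(x)g(y)$. For a process $X_1,X_2,\dots$ let $P(x)$ be the probability that it starts with $x$. We call the process {\em canonical} for $\ep$ if $P$ vanishes outside $\Lambda$ and
\begin{equation}
\max_{x\in\Lambda_N}\big|\log P(x)-\log g(x)\big|=o(N)\quad .
\label{canonical}
\end{equation}
In ergodic theory this is called the weak Gibbs property, see e.g. \cite{PS}. To exponential order it is the factorization $P(k)=M(k)G(k)$ of \cite{TCH}, with the linear cross-entropy $S_{\rm cross}=\ep\cdot p+\Phi$. Bernoulli and SSR processes with positive priors are canonical.

Covering a closed set $E\subseteq\Delta$ by finitely many small balls gives
\begin{equation}
\limsup_{N\to\infty}\frac1N\log\!\!\sum_{\substack{x\in\Lambda_N\\ \hat p(x)\in E}}\!\!g(x)\le\max_{p\in E}\,[S(p)-\ep\cdot p]-\Phi\ .
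\label{laplace}
\end{equation}
The frequencies of a canonical process therefore concentrate on the maximum configurations, as the MEP demands.

\begin{theorem}\label{t2}
There is a phasespace with MEP-entropy $S$ that carries a canonical process for every $\ep\in\mathbb R^W$ if and only if $S$ is admissible and concave. It can be chosen regular and with all $W$ letters allowed. If $S$ is finite on $\Delta$, it can be chosen so that, in addition, uniformly in $k$,
\begin{equation}
\log M(k)=NS(k/N)+o(N)\quad .
\label{pointwise}
\end{equation}
\end{theorem}

\subsubsection{Stationarity and the information rate}

The processes in Theorem \ref{t2} need not be stationary. The third result says when they can be.

\begin{theorem}\label{t3}
Let $S$ be admissible and concave. The phasespace in Theorem \ref{t2} can be chosen with the following further property. For every $\ep$, and every maximum configuration $p$ with all $p_i>0$, it carries a stationary ergodic canonical process with state distribution $p$ and information rate
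\begin{equation}
\lim_{N\to\infty}-\frac1N\log P(X_1\cdots X_N)=S(p)\quad{\rm a.s.}
\label{rate}
\end{equation}
Conversely, on any phasespace with MEP-entropy $S$ and all $W$ letters allowed, the state distribution of a stationary canonical process is a maximum configuration with all $p_i>0$.
\end{theorem}

Whenever $\ep$ is fixed, $C$ denotes a constant such that $|\log g(x)|\le C|x|$ and $|\ep\cdot(p-q)|\le C\|p-q\|$ for all $x$, $p$ and $q$.

\section{The restrictions on the MEP-entropy \label{necessity}}

Let $\Lambda$ be any phasespace and $S=S_\Lambda$.

\subsection{Contact with Shannon entropy}

Upper semicontinuity is built into Eq. (\ref{def}). Since multiplicities are integers, $S(p)$ is either $-\infty$ or non-negative. Since $\Delta$ is compact and no $\Lambda_N$ is empty, $S$ is somewhere finite.

Let $F$ be the union of those faces $\Delta_A$ for which all words over $A$ belong to $\Lambda$. On $F$ the multiplicities are multinomial, so $S\ge H$ there. For every other $A$ choose a forbidden word over $A$. By appending letters of $A$ we give these words a common length $m$.

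Consider a histogram $k$ and $p=k/N$ with $\rho(p)>0$. The set $A=\{i:p_i\ge\rho(p)/W\}$ is not empty, and $\sum_{i\notin A}p_i<\rho(p)$. Hence $\Delta_A$ is not contained in $F$, and $A$ has a forbidden word. Under independent sampling from $p$ this word has probability at least $(\rho(p)/W)^m$, and each word with histogram $k$ has probability $e^{-NH(p)}$. A word of $\Lambda_N$ avoids the forbidden word in $\lfloor N/m\rfloor$ disjoint windows. Therefore
\begin{equation}
\log M(k)\le NH(p)-\Big\lfloor\frac Nm\Big\rfloor\Big(\frac{\rho(p)}W\Big)^m\quad .
\end{equation}
This also holds if $\rho(p)=0$. There are only polynomially many histograms, and $H$ and $\rho$ are continuous. So Eq. (\ref{contact}) follows with $\kappa=1/(mW^m)$.

\subsection{Concavity}

Suppose $\Lambda$ carries a canonical process for every $\ep$. Call $p^*$ {\em exposed} if it is the unique maximum configuration of some $\ep$. For exposed $p^*$, for $S(q)>-\infty$ and for $0<t<1$ we claim that
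\begin{equation}
S\big((1-t)q+tp^*\big)\ge(1-t)S(q)+tS(p^*)\quad .
\label{star}
\end{equation}

Put $N'=\lfloor tN/(1-t)\rfloor$. The identity $P(x)=\sum_{|y|=N'}P(xy)$ and Eq. (\ref{canonical}) give
\begin{equation}
\sum_{|y|=N',\ xy\in\Lambda}g(y)\ge e^{-o(N)}\quad ,
\end{equation}
uniformly in $x\in\Lambda_N$. All these $y$ lie in $\Lambda$. By Eq. (\ref{laplace}), those with $\|\hat p(y)-p^*\|\ge\delta$ have exponentially small total weight. Each of the others has $g(y)\le e^{-N'(S(p^*)-C\delta)}$. Hence every $x\in\Lambda_N$ has at least $e^{N'(S(p^*)-C\delta)-o(N)}$ continuations with frequencies within $\delta$ of $p^*$. Summing over the $x$ with frequencies within $\delta$ of $q$, and letting $N\to\infty$ and then $\delta\to0$, proves Eq. (\ref{star}).

Let $\Gamma$ be the closed convex hull of the points $(p^*,S(p^*))$ with $p^*$ exposed. Let $T(p)=\max\{z:(p,z)\in\Gamma\}$, with $\max\emptyset=-\infty$. Iterating Eq. (\ref{star}) and using semicontinuity gives $T\le S$. The convex function $\Phi$ is differentiable on a dense set, and there the maximum configuration is unique. Thus $\max_p[T(p)-\ep\cdot p]=\Phi(\ep)$ on a dense set, and by continuity everywhere.

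An upper semicontinuous concave function is recovered from its Legendre transform \cite{Rockafellar}. Hence
\begin{equation}
T(p)=\inf_\ep\,[\ep\cdot p+\Phi(\ep)]\ge S(p)\quad ,
\end{equation}
and $S=T$ is concave.

\subsection{The state distribution of stationary processes}

Let $S$ be concave and let a canonical process be stationary. Its state distribution $p$ is the expectation of $\hat p(X_1\cdots X_N)$ for every $N$. These frequencies concentrate on the set of maximum configurations, which is closed and convex. So $p$ is a maximum configuration. Every allowed letter begins arbitrarily long words of $\Lambda$, which have positive probability by Eq. (\ref{canonical}). Hence $p_i>0$ for every allowed letter.

\subsection{Summary of the restrictions}

A single forbidden word already forces a power-law gap between $S$ and $H$, and canonical processes for all energies force concavity. This proves the necessity statements in Theorems \ref{t1}--\ref{t3}.

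\section{The multiplicity of block hierarchies \label{blocks}}

We now fix an admissible $S$, with $\kappa\le1$, and write $K=\{p:S(p)\ge0\}$. If $F\ne\emptyset$, we choose for each $p\in K$ a nearest face $\Delta_{A(p)}\subseteq F$.

\subsection{Block hierarchies}

We build long blocks from short ones. At each level most of the short blocks are chosen freely. The remaining fraction $\eta_n$ forms a {\em tile}, whose entropy is cut down to about $S$. Because $\eta_n\to0$, long words can be combined almost freely. Because $\sum_n\eta_n=\infty$, the tiles nevertheless determine the entropy.

The last statement rests on an elementary {\em averaging principle}. If $0<t_n\le1$, $\sum_nt_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, then
\begin{equation}
\limsup_n a_n\le\limsup_n b_n\quad .
\label{average}
\end{equation}
Indeed, once $b_n\le b$, the positive part of $a_n-b$ shrinks by a factor $1-t_n$ in each step.

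For $n\ge0$ set
\begin{equation}
\eta_n=\frac1{n+W}\ ,\quad\kappa_n=\frac\kappa{4^n}\ ,\quad\beta_n=\Big(\frac{\kappa_n\rho(p)^m}{20W}\Big)^2 .
\end{equation}
Only $\beta_n$ depends on $p$. With integers $s_n$ to be fixed in Lemma \ref{l1}, put
\begin{equation}
r_n=(n+W-1)s_n\ ,\quad L_{n+1}=(r_n+s_n)L_n\ ,
\end{equation}
and $L_0=1$. Then $s_n/(r_n+s_n)=\eta_n\le\frac12$. We call $p$ {\em near} at level $n$ if $\rho(p)\le\eta_n/6$, and {\em far} otherwise. When only one level is involved we drop the index $n$.

Let $B\subseteq\Omega^L$ be a set of blocks. For $u\in B^\ell$ with $1\le\ell\le s$, let $\bar u\in B^s$ be the periodic continuation of $u$, cut off after $s$ blocks. Define the cost
\begin{equation}
I(u)=-\log\max_\tau\tau^{\otimes\ell}(u)\quad ,
\end{equation}
where $\tau$ runs over the distributions on $B$. The set $D(p)\subseteq B^s$ of tiles adapted to $p\in K$ is defined as follows.
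\begin{itemize}
\item If $p$ is near, $D(p)$ consists of all $v\in B^s$ in which at most a fraction $\eta$ of the letters lies outside $A(p)$.
\item If $p$ is far, $D(p)$ consists of all $\bar u$ with $\|\hat p(\bar u)-p\|\le\eta$ and $I(u)\le sL(S(p)+\eta)$.
\end{itemize}
For a non-empty set $Q\subseteq K$ define
\begin{equation}
B_0=\Omega\ ,\quad D_n=\bigcup_{p\in Q}D_n(p)\ ,\quad B_{n+1}=B_n^{r_n}D_n\ ,
\label{hierarchy}
\end{equation}
where $D_n(p)$ is formed from $B_n$. So an $(n+1)$-block consists of $r_n$ {\em free slots}, filled with arbitrary $n$-blocks, followed by one tile of $s_n$ slots.

Let $\Lambda(Q)$ be the set of all subwords of blocks. Lemma \ref{l2} will show that no $B_n$ is empty. Then $\Lambda(Q)$ is a phasespace with all letters allowed. For every $n$, each of its words is a subword of a concatenation of $n$-blocks.

\subsection{Distributions on blocks}

For a distribution $\tau$ on words of a common length $L$, its {\em mean} is $\sum_b\tau(b)\hat p(b)$, and $h(\tau)=H(\tau)/L$ is its entropy per letter.

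Suppose $\tau$ lives on $B$, has mean $p\in K$, and has $h=h(\tau)\ge S(p)$. We sample a tile as follows. If $p$ is near, let $\ell=s$. If $p$ is far, let $\ell$ be the largest integer $\ell\le s$ with $\ell h\le s(S(p)+\eta/2)$. Draw $u$ from $\tau^{\otimes\ell}$. In the near case call $u$ {\em typical} if $u\in D(p)$. In the far case call it typical if
\begin{equation}
\begin{gathered}
\|\hat p(u)-p\|\le\eta^2\ ,\qquad\|\hat p(\bar u)-p\|\le\eta^2\ ,\\
\big|\log\tau^{\otimes\ell}(u)+\ell Lh\big|\le\eta^2sL\quad .
\end{gathered}
\label{typical}
\end{equation}
Since $\eta^2\le\eta/2$, a typical $u$ has $\bar u\in D(p)$ in both cases.

\begin{lemma}\label{l1}
The number $s=s_n$ can be chosen, depending only on $n$, $L_n$, $W$, $\kappa$ and $m$, so that for all $B$, $p$ and $\tau$ as above:

(i) $\sum_{\ell'=1}^s\sum_{u\in B^{\ell'}}e^{-I(u)}\le e^{\eta s}$;

(ii) $\ell h\ge sS(p)$ and $\ell\ge\eta s/(4W)\ge2$;

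(iii) $u$ is atypical with probability at most $\beta$.
\end{lemma}

The proof is in Appendix \ref{apA}. We fix these $s_n$, which do not depend on $Q$. By (ii), $r_n\ge s_n\ge32$ and $s_n\to\infty$.

\begin{lemma}\label{l2}
For every $p\in Q$ and every $n$ there is a distribution $\tau_n$ on $B_n$ with mean $p$ and
\begin{equation}
h(\tau_n)\ge S(p)+\kappa_n\rho(p)^m\quad .
\label{slack}
\end{equation}
\end{lemma}

{\em Proof.} By Eq. (\ref{contact}) we can start with $\tau_0=p$. Given $\tau=\tau_n$, let $\sigma^\circ$ be the law of $\bar u$ conditioned on $u$ being typical. The unconditioned $\bar u$ has entropy $\ell Lh\ge sLS(p)$. An event of probability at most $\beta$ has binary entropy at most $2\sqrt\beta$. The chain rule therefore gives
\begin{equation}
h(\sigma^\circ)\ge S(p)-2\sqrt\beta-\beta\log W\quad .
\end{equation}
For later use we allow a small admixture,
\begin{equation}
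\sigma=(1-\theta)\sigma^\circ+\theta\gamma\ ,\qquad0\le\theta\le\beta\min_{b\in B}\tau(b)\ ,
\label{admix}
\end{equation}
where $\gamma$ is any distribution on $D_n$. For the present lemma $\theta=0$ suffices. By concavity of entropy, $h(\sigma)\ge h(\sigma^\circ)-\beta\log W$.

The law of any one slot under $\sigma$ is at most $\tau/(1-\beta)+\beta\tau\le(1+3\beta)\tau$. Let $\bar\sigma$ be the average of these $s$ laws. We use the free slots to cancel the bias of the tile, and set
\begin{equation}
\pi=\frac{\tau-\eta\bar\sigma}{1-\eta}\ ,\qquad\tau_{n+1}=\pi^{\otimes r}\otimes\sigma\quad .
\label{step}
\end{equation}
Since $\eta\le\frac12$,
\begin{equation}
\tfrac12\tau\le(1-3\beta)\tau\le\pi\le2\tau\quad .
\label{compare}
\end{equation}
So $\pi$ is a distribution, and $h(\pi)\ge h(\tau)-3\beta\log W$ by concavity. A uniformly chosen slot of a $\tau_{n+1}$-block has exactly the law $\tau_n$. In particular the mean is still $p$. Finally,
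\begin{equation}
\begin{split}
h(\tau_{n+1})&=(1-\eta)h(\pi)+\eta h(\sigma)\\
&\ge S(p)+\tfrac12\kappa_n\rho^m-(2+3\log W)\sqrt\beta\\
&\ge S(p)+\tfrac14\kappa_n\rho^m\quad .
\end{split}
\end{equation}
This completes the induction. \hfill$\square$

\subsection{The lower bound on the multiplicity \label{lower}}

Let $p\in Q$ and $L_{n+1}\le N<L_{n+2}$. Consider the first $N$ positions of an $(n+2)$-block. Call a slot for an $n$-block {\em open} if it lies within these positions, is free, and belongs to a free $(n+1)$-block. Tiles stand at the ends of blocks, so the open slots miss at most $(\eta_n+\eta_{n+1})N+L_n$ of the positions. Their number $j$ thus satisfies $jL_n=N-o(N)$ and $j\ge r_n\to\infty$.

Fill the open slots independently from $\tau_n$ and keep everything else fixed. The resulting random word $x$ lies in $\Lambda(Q)$ and has entropy at least $NS(p)-o(N)$. By Chebyshev's inequality $\hat p(x)\to p$ in probability. If a set $E$ of words contains $x$ with probability $1-o(1)$, then the entropy of $x$ is at most $\log|E|+o(N)$. Hence, for every $\delta>0$,
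\begin{equation}
\liminf_{N\to\infty}\frac1N\log\sum_{\|k/N-p\|<\delta}M(k)\ge S(p)\quad .
\label{lowerbound}
\end{equation}

\subsection{The upper bound for general functionals \label{general}}

Let $\Lambda=\bigcup_{p\in K}\Lambda(\{p\})$, and write $B_n^p$ for the blocks that belong to $Q=\{p\}$. Equation (\ref{lowerbound}) holds for all $p\in K$. On $F$ we have $S_\Lambda\le H=S$. It remains to prove $S_\Lambda(q)\le S(q)$ for $q\notin F$. Put $\lambda=\rho(q)/2$.

If $\rho(p)\ge\lambda$, then $p$ is far at all levels beyond one that depends only on $\lambda$. There its tiles have frequencies within $\eta_n$ of $p$, and by Lemma \ref{l1}(i) their number is at most $\exp[s_nL_n(S(p)+2\eta_n)]$. If $\rho(p)<\lambda$, then at most a fraction $\lambda+\eta_n$ of the letters of a tile lies outside $A(p)$, whether $p$ is near or far.

We apply Eq. (\ref{average}), with $t_n=\eta_n$, to the suprema over $p$ of the corresponding quantities for blocks. This gives positive numbers $\xi_n\to0$ with two properties.

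(a) If $\rho(p)\ge\lambda$, all blocks of $B_n^p$ have frequencies within $\xi_n$ of $p$, and $\log|B_n^p|\le L_n(S(p)+\xi_n)$.

(b) If $\rho(p)<\lambda$, at most a fraction $\lambda+\xi_n$ of the letters of any block of $B_n^p$ lies outside $A(p)$.

Fix $n$ with $\xi_n<\lambda/2$, and let $\delta<\xi_n$. Only finitely many different sets $B_n^p\subseteq\Omega^{L_n}$ occur, and each produces at most $L_n|B_n^p|^{N/L_n+2}$ words of length $N$. For large $N$, the sets of type (b) produce no word with frequencies within $\delta$ of $q$. Those of type (a) do so only if $\|p-q\|\le2\xi_n$. Therefore
\begin{equation}
S_\Lambda(q)\le\xi_n+\sup_{\|p-q\|\le2\xi_n}S(p)\quad .
\end{equation}
By upper semicontinuity the right side tends to $S(q)$.

\subsection{Summary of block hierarchies}

Every admissible functional is the MEP-entropy of a regular phasespace, which proves Theorem \ref{t1}. The gap $\kappa\rho^m$ pays for the entropy lost by discarding atypical tiles at all levels. Close to $F$, the loss at each level can be made smaller than any prescribed power of $\rho$. This is why contact of finite order is enough.

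\section{The MEP of concave functionals \label{concave}}

From now on $S$ is admissible and concave. We take $Q=K$ and $\Lambda=\Lambda(K)$. This phasespace does not depend on the energies. We fix $\ep$ and use the weight $g$ of Eq. (\ref{weight}), formed with the given $S$.

\subsection{The partition sums}

Define
\begin{equation}
\begin{gathered}
Z_n=\sum_{b\in B_n}g(b)\ ,\qquad Y_n=\sum_{v\in D_n}g(v)\ ,\\
\Xi(N)=\max_{0\le N'\le N}\ \sum_{x\in\Lambda_{N'}}g(x)\quad .
\end{gathered}
\end{equation}
The empty word has weight one, so $\Xi\ge1$. We show that
\begin{equation}
Y_n\le e^{o(s_nL_n)},\ \ 1\le Z_n\le e^{o(L_n)},\ \ \Xi(N)=e^{o(N)} .
\label{sums}
\end{equation}

Let $v=\bar u$ be a tile adapted to a far point $p$. Since $\ep\cdot p+\Phi\ge S(p)$,
\begin{equation}
\begin{split}
\log g(v)&\le-sLS(p)+C\eta sL\\
&\le-I(u)+(C+1)\eta sL\quad .
\end{split}
\end{equation}
By Lemma \ref{l1}(i), all such tiles together have weight at most $e^{(C+2)\eta sL}$. The tiles adapted to near points have frequencies $q$ within $\eta$ of $F$. There are polynomially many such $q$, and each contributes at most $\exp[sL(H(q)-\ep\cdot q-\Phi)]$. The function $H(q)-\ep\cdot q-\Phi$ is uniformly continuous and is non-positive on $F$. This proves the bound on $Y_n$.

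Since $Z_{n+1}=Z_n^{r_n}Y_n$, Eq. (\ref{average}) gives $Z_n\le e^{o(L_n)}$. If $p$ is a maximum configuration, Jensen's inequality and Lemma \ref{l2} give
\begin{equation}
\log Z_n\ge L_n\,[h(\tau_n)-\ep\cdot p-\Phi]\ge0\quad .
\end{equation}
For fixed $n$, every word of $\Lambda_N$ consists of at most $N/L_n$ whole $n$-blocks and two ends of bounded length. Thus $\limsup_N\frac1N\log\Xi(N)\le(\log Z_n)/L_n$ for every $n$, and Eq. (\ref{sums}) follows.

The bound on $\Xi$ implies $S_\Lambda(p)\le\ep\cdot p+\Phi(\ep)$ for all $\ep$. Since $S$ is concave and upper semicontinuous, the infimum over $\ep$ is $S(p)$. With Eq. (\ref{lowerbound}) we conclude that $\Lambda$ is regular and $S_\Lambda=S$.

\subsection{The multiplicity of a single histogram}

Suppose $S$ is finite on $\Delta$. Then $S=H=0$ at the vertices, so they lie in $F$. By induction, all constant words of the right lengths are tiles and blocks.

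Again by induction, every histogram of size $L_n$ occurs in $B_n$. Indeed, in a histogram of size $L_{n+1}$ some letter occurs at least $L_{n+1}/W\ge s_nL_n$ times. We fill the tile with this letter and divide the rest among the free slots.

Now let $k/N\to p$ along some sequence with $N\to\infty$, and fix $0<t<1$. In the setting of section \ref{lower}, fill everything outside the open slots with one letter of positive $p_i$. Fill the first $\lfloor(1-t)j\rfloor$ open slots independently from $\tau_n$. Letters with $p_i=0$ have then not been used. With probability tending to one, each other letter has been used $(1-t)p_iN+o(N)<k_i$ times. The remaining open slots can then be filled so that the histogram is exactly $k$.

The entropy argument of section \ref{lower} gives $\log M(k)\ge(1-t)NS(p)-o(N)$. Since $t$ is arbitrary and $S_\Lambda=S$, we get $\frac1N\log M(k)\to S(p)$ whenever $k/N\to p$. A diagonal argument shows that $S$ is then continuous, and compactness gives Eq. (\ref{pointwise}) uniformly in $k$.

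\subsection{Canonical processes \label{processes}}

We first show that every long word has enough extensions. For large $N$ let $n$ be the least level with $N\le r_nL_n/4$, and put $j=\lceil N/L_n\rceil+1$. Then
\begin{equation}
j\le r_n/2\ ,\quad L_n\le8N\ ,\quad jL_n\le17N\quad .
\label{scales}
\end{equation}
Each $w\in\Lambda_N$ occurs in some element of $B_n^j$ after an initial segment of length $t<L_n$. Let $E(w)$ be the set of all $y\in B_n^j$ that show $w$ at this place. Then
\begin{equation}
\sum_{y\in E(w)}g(y)\ge e^{-o(N)}g(w)\quad ,
\label{extend}
\end{equation}
uniformly in $w$. To see this, take one $y\in E(w)$. In each of its $n$-blocks keep the tile and those free $(n-1)$-blocks that meet $w$. Summing over the content of any other free slot gives a factor $Z_{n-1}\ge1$. The letters kept outside $w$ number at most $\eta_{n-1}jL_n+2L_{n-1}=o(N)$, and each has weight at least $e^{-C}$.

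Let $\nu_n=g/Z_n$ on $B_n$ and $\gamma_n=g/Y_n$ on $D_n$. Since $\nu_{n+1}=\nu_n^{\otimes r_n}\otimes\gamma_n$, there is a random infinite sequence whose first $L_n$ letters have law $\nu_n$ for every $n$. Delete its first $t$ letters, where $t\ge0$ is chosen independently with probability
\begin{equation}
c_t=\frac{c_0}{(t+1)^2\,\Xi(2t)^2}\quad .
\end{equation}
Here $c_0$ is fixed by normalization. We claim that the resulting process is canonical.

For the lower bound, use the delay $t<8N$ from Eq. (\ref{extend}). The first $j$ blocks have law $g/Z_n^j$. Both $c_t$ and $Z_n^{-j}$ are at least $e^{-o(N)}$, so $P(w)\ge e^{-o(N)}g(w)$.

For the upper bound, fix any $t$, and let $L_i\le t+N<L_{i+1}$. If $t+N\le r_iL_i$, round $t+N$ up to a multiple of $L_i$. Otherwise round it up to $L_{i+1}$. This at most doubles it, and the initial segment of the rounded length has a law bounded by $g$. Summing over the letters before and after $w$, the probability of $w$ at delay $t$ is at most
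\begin{equation}
\Xi(t+N)^2g(w)\le\Xi(2t)^2\,\Xi(2N)^2g(w)\quad .
\end{equation}
Hence $P(w)\le2c_0\,\Xi(2N)^2g(w)=e^{o(N)}g(w)$. This proves Theorem \ref{t2}.

\subsection{Stationary ergodic processes \label{stationary}}

Let $p$ be a maximum configuration with all $p_i>0$, so that $\ep\cdot p+\Phi=S(p)$. If $F=\Delta$, then $S=H$, all words are allowed, and the Bernoulli process has the required properties. Otherwise $\rho(p)>0$, and $p$ is far at all large levels.

We run the construction of Lemma \ref{l2} with $\gamma=\gamma_n$ and
\begin{equation}
\theta_n=\beta_n\,\min_{b\in B_n}\tau_n(b)\;\frac{\min(1,Y_n)}{\Xi(s_nL_n)^2}
\label{theta}
\end{equation}
in Eq. (\ref{admix}). By induction $\tau_n$ is positive on $B_n$. We first show that
\begin{equation}
a_n=\frac1{L_n}\max_{b\in B_n}\left|\log\frac{\tau_n(b)}{g(b)}\right|\longrightarrow0\quad .
\label{an}
\end{equation}
At a far level, Eq. (\ref{typical}) and Lemma \ref{l1}(ii) give, for $v$ in the support of $\sigma^\circ$,
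\begin{equation}
\sigma^\circ(v)\le2e^{-sL(S(p)-\eta^2)}\le2e^{(C+1)\eta^2sL}g(v)\ .
\label{tileupper}
\end{equation}
Summing over $v$ and using Eq. (\ref{sums}) shows that $|\log Y_n|=o(s_nL_n)$. It follows that $\sigma_n\le e^{o(s_nL_n)}g$.

In the other direction, $\sigma_n\ge\theta_ng/Y_n$ on $D_n$. We have $\min\tau_n\ge e^{-(C+a_n)L_n}$ and $|\log\beta_n|=O(n)$. So $|\log(\sigma_n/g)|\le a_nL_n+o(s_nL_n)$ on $D_n$. With Eqs. (\ref{step}) and (\ref{compare}) we get
\begin{equation}
a_{n+1}\le\Big(1-\eta_n+\frac{\eta_n}{s_n}\Big)a_n+\frac{\log2}{L_n}+o(\eta_n)\quad .
\end{equation}
Since $1/L_n=o(\eta_n)$, Eq. (\ref{average}) with $t_n=\eta_n/2$ proves Eq. (\ref{an}).

To define the process, draw a block from $\tau_{n+1}$ and mark an independent, uniformly chosen position. By Eq. (\ref{step}), the $n$-block that contains the mark has law $\tau_n$, and the mark is again uniform in it and independent of its content. Kolmogorov's extension theorem gives a nested sequence of marked blocks of all levels. The distances from the mark to both ends tend to infinity almost surely. So the blocks define a two-sided sequence $X$, with the mark at time $1$. The probability of a word $w$ at any given time is the limit of the expected frequency of $w$ in a $\tau_n$-block. Hence $X$ is stationary, has state distribution $p$, and has all its words in $\Lambda$.

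Up to an error $O(\eta_n+|w|/L_n)$, the frequency of $w$ in a $\tau_{n+1}$-block is an average of $r_n$ independent variables in $[0,1]$. It therefore converges in probability to the constant $P(w)$. By Birkhoff's theorem, the frequency of $w$ in the marked block also converges to its conditional probability given the invariant events. These conditional probabilities are thus constant, and $X$ is ergodic.

For the lower bound in Eq. (\ref{canonical}), take $n$, $j$ and $t$ as in Eq. (\ref{extend}). With probability $(r_n-j+1)/L_{n+1}\ge1/(4L_n)$, the mark is at position $t+1$ of the first of $j$ consecutive free slots of its $(n+1)$-block. These slots have law $\pi_n^{\otimes j}\ge2^{-j}e^{-a_njL_n}g$. Equations (\ref{scales}), (\ref{extend}) and (\ref{an}) give $P(w)\ge e^{-o(N)}g(w)$. The matching upper bound is proved in Appendix \ref{apB}.

Finally, by Eq. (\ref{canonical}) and ergodicity, the information rate equals $\ep\cdot p+\Phi=S(p)$. This proves Theorem \ref{t3}.

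\subsection{Summary of concave functionals}

For each admissible concave $S$, one phasespace carries canonical processes for all energies. At a positive maximum configuration the process can be taken stationary and ergodic. There the information rate, the cross-entropy and the MEP-entropy have the same numerical value, as was observed for SSR processes in \cite{TCH}.

\section{Particular entropies \label{examples}}

\begin{table*}[t]
\caption{Which functionals are MEP-entropies with $f=N$ degrees of freedom. The realized ones are concave and admit canonical processes for all energies. In the last two rows $W=2$, and $\lambda>0$ is small (depending on $m$).}
\begin{tabular}{l|c|l}
functional & realized & relation to $H$\\
\hline
$H$ & yes & $F=\Delta$\\
$S_{\rm SSR}$, where all $p_i\le p_1$, and $-\infty$ elsewhere & yes \cite{TCH} & $F$ is the vertex $p_1=1$\\
Tsallis, $\alpha>1$ & yes & $F$ is the set of vertices, $m=1$\\
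positive multiples of Tsallis, $0<\alpha<1$ & no & exceed $H$ near the vertices\\
R\'enyi, $\alpha>1$ & no & touches $H$ at an isolated interior point\\
$H-\lambda(p_1p_2)^m$ & yes & contact of order $m$\\
$H-\lambda\exp[-1/(p_1p_2)]$ & no & contact of infinite order
\end{tabular}
\label{table}
\end{table*}

In this section $\rho(p)=1-\max_ip_i$ is the distance to the set of vertices. Table \ref{table} collects the results.

\subsection{Tsallis entropy}

Let $T_\alpha=(1-\sum_ip_i^\alpha)/(\alpha-1)$ \cite{Tsallis}, with $\alpha>1$. It is concave. Since $(1-z^{\alpha-1})/(\alpha-1)<-\log z$ for $0<z<1$, we have $T_\alpha<H$ except at the vertices. Moreover, $T_\alpha\le\alpha\rho/(\alpha-1)$ and $H\ge\rho\log(1/\rho)$. So $H-T_\alpha\ge\rho$ near the vertices, and by compactness $H-T_\alpha\ge\kappa\rho$ everywhere.

By Theorem \ref{t2} there is a phasespace on the same $W$ states with $\log M(k)=NT_\alpha(k/N)+o(N)$, with no rescaling. Its canonical processes concentrate on
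\begin{equation}
p_i=\Big[\frac{\alpha-1}\alpha\,\max(\mu-\ep_i,0)\Big]^{1/(\alpha-1)}\quad ,
\end{equation}
where $\mu$ is fixed by normalization. By Theorem \ref{t3}, a stationary canonical process exists exactly when no state is cut off. For $0<\alpha<1$, $T_\alpha$ is of order $\rho^\alpha$ near the vertices, so no positive multiple of it stays below $H$.

\subsection{R\'enyi entropy and rescaling}

The R\'enyi entropy $R_\alpha=\log(\sum_ip_i^\alpha)/(1-\alpha)$ exceeds $H$ somewhere if $0<\alpha<1$. If $\alpha>1$, then $R_\alpha\le H$, with equality at the uniform distribution but not everywhere. The only face that contains the uniform distribution is $\Delta$. So $R_\alpha$ is not admissible in either case.

Rescaling removes the second obstruction. If $U:\Delta\to[0,\infty)$ is upper semicontinuous, then some positive multiple of $U$ is admissible if and only if $U\le bH$ for a constant $b$. Indeed, $H\ge-\log\max_ip_i\ge\rho$, so $H-\lambda U\ge(1-\lambda b)\rho$ whenever $\lambda b<1$. In particular, $\lambda R_\alpha$ is an MEP-entropy for all $\alpha>1$ and $0<\lambda<1$.

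\subsection{Contact of infinite order}

Let $W=2$. As a function of $p_1$, $H$ has second derivative at most $-4$. For small $\lambda>0$, the last two functionals in Table \ref{table} are therefore concave and non-negative. Both are symmetric and continuous, and both lie strictly below $H$ except at the vertices. The functional $H-\lambda(p_1p_2)^m$ is admissible for every $m$, because $p_1p_2\ge\rho/2$. For $H-\lambda\exp[-1/(p_1p_2)]$ the gap vanishes faster than every power of $\rho$, so no phasespace has this MEP-entropy.

\section{Conclusions \label{conclusions}}

For finitely many states and time-homogeneous restrictions, we have determined all growth rates of the multiplicity, and all those that come with a maximum entropy principle for arbitrary energies. Neither trace form, symmetry nor a composition rule is required. Apart from semicontinuity and non-negativity, counting imposes only the contact condition (\ref{contact}), and Boltzmann weights add only concavity.

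This bears on the classification of processes by their three entropies, which was proposed in \cite{TCH}. Fix a positive distribution $p$ and a number $0<h<H(p)$. Any finite, concave, admissible $S$ with $S(p)=h$ has a supporting hyperplane at $p$, so $p$ is a maximum configuration for some energies. By Theorem \ref{t3}, $S$ is the MEP-entropy of a stationary ergodic process with state distribution $p$ and information rate $h$. All these processes have exponentially many typical paths, which puts them in the extensive class $(c,d)=(1,1)$ of \cite{TCH}. Among such functionals, the first two faces of entropy therefore fix only the single value $S(p)$ of the third.

The phasespaces constructed here generally have unbounded memory, and we claim no rate for the $o(N)$ terms. We have not treated normalizations $f\ll N$, which are used in \cite{TCH} for P\'olya urns and multinomial mixtures. It also remains open which functionals survive if the memory must be finite, or if the error in Eq. (\ref{canonical}) must stay bounded.

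\begin{appendix}

\section{The choice of the tile lengths \label{apA}}

We prove Lemma \ref{l1} by showing that each assertion holds for all sufficiently large $s$, uniformly in $B$, $p$ and $\tau$. We use $|B|\le W^L$ and $h\le\log W$.

(i) The maximum in $I(u)$ is attained by the empirical distribution of the blocks of $u$. The words $u\in B^{\ell'}$ with a given empirical distribution therefore contribute at most one to the sum. There are at most $(s+1)^{|B|}$ such distributions for each $\ell'$. The whole sum is thus at most $(s+1)^{W^L+1}$, which is below $e^{\eta s}$ for large $s$.

(ii) Take $\eta s\ge8W$. If $\ell=s$, there is nothing more to prove. If $\ell<s$, maximality of $\ell$ gives
\begin{equation}
\ell h>s\Big(S(p)+\frac\eta2\Big)-\log W\ge s\Big(S(p)+\frac\eta4\Big)\quad .
\end{equation}
Both claims follow, since $S(p)\ge0$ and $h\le W$.

(iii) Let $p$ be far. Then $\beta$ has a positive lower bound that does not depend on $p$ or $s$. The vectors $\hat p(u)$ and $\hat p(\bar u)$ are weighted averages of $\ell$ independent vectors in $\Delta$ with mean $p$, with weights at most $2/\ell$. Each coordinate has variance at most $2/\ell\le8W/(\eta s)$. The variable $-\log\tau^{\otimes\ell}(u)$ has mean $\ell Lh$. Its variance is at most $sW^L$, because $z\log^2z\le1$ on $[0,1]$. By Chebyshev's inequality, the probability that Eq. (\ref{typical}) fails tends to zero uniformly as $s\to\infty$.

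Let $p$ be near, and put $\rho=\rho(p)$. The fractions $U_1,\dots,U_s$ of letters outside $A(p)$ in the $s$ blocks are independent, lie in $[0,1]$, and have mean $\rho$. If $\rho=0$, they vanish and $u$ is typical almost surely. Otherwise we use $\langle z^{U_i}\rangle\le1+\rho(z-1)\le e^{\rho z}$ with $z=\eta/\rho$. Markov's inequality gives
\begin{equation}
\begin{split}
{\rm Prob}\Big(\sum_iU_i>\eta s\Big)&\le\Big(\frac{e\rho}\eta\Big)^{\eta s}\\
&\le\Big(\frac{e\rho}\eta\Big)^{2m}2^{2m-\eta s}
\end{split}
\end{equation}
for $\eta s\ge2m$, since $e\rho/\eta<\frac12$. Both the last expression and $\beta$ are constant multiples of $\rho^{2m}$. So (iii) holds for large $s$, uniformly in $p$.

\section{The upper bound for the stationary process \label{apB}}

We show that the process of section \ref{stationary} satisfies $P(w)\le e^{o(N)}g(w)$, uniformly in $w\in\Lambda_N$. Let $L_n<N\le L_{n+1}$, with $n$ so large that $p$ is far from level $n$ on.

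Summing over the letters before and after a word, Eq. (\ref{theta}) gives, at every level $i$,
\begin{equation}
\theta_i\,\gamma_i(y\ \mbox{at a given place in the tile})\le g(y)\quad .
\label{rare}
\end{equation}

{\em Windows inside one block.} We claim that there are numbers $\omega_n\to0$ such that, for all words $w'$ with $|w'|\le N$,
\begin{equation}
\tau_{n+1}(w'\ \mbox{at a given place})\le e^{\omega_nN}g(w')\quad .
\label{inside}
\end{equation}
Enlarge the window to whole slots of length $L=L_n$. Its length is then at most $3N$, and summing over the added letters costs a factor at most $\Xi(L)^2$. The free slots and the tile are independent, so we treat them separately.

In $j$ free slots, a given content $y$ has probability at most $2^je^{a_njL}g(y)$. Now consider $j$ consecutive slots of the tile. The admixture is covered by Eq. (\ref{rare}). If $j\le\ell$, the slots show different coordinates of $u$. Then $\sigma^\circ$ gives $y$ probability at most $2\tau_n^{\otimes j}(y)\le2e^{a_njL}g(y)$.

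If $j>\ell$, then $y$ determines $u$ and the whole tile $v=\bar u$, and we can use Eq. (\ref{tileupper}). The parts of $v$ before and after $y$ consist of at most $s/\ell$ full periods in total, and two remainders shorter than $\ell L$. Each full period has weight $g(u)\le e^{C\eta^2\ell L}$, by Eq. (\ref{typical}) and $S(p)\ge0$. Hence
\begin{equation}
\sigma^\circ(v)\le2e^{(2C+1)\eta^2sL}\,\Xi(\ell L)^2\,g(y)\quad .
\end{equation}
By Lemma \ref{l1}(ii), $\eta^2sL\le4W\eta\ell L\le12W\eta N$. All prefactors are therefore $e^{o(N)}$, uniformly in $N>L_n$ as $n\to\infty$. This proves Eq. (\ref{inside}), and we may take $\omega_n\ge0$.

{\em Windows across a boundary.} Let $J\ge n$ be the least level for which the times $1,\dots,N$ lie in the marked $(J+1)$-block. The event $J=i$ depends only on the position of the mark in its $(i+1)$-block. Given that position, the block has law $\tau_{i+1}$. For $i>n$,
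\begin{equation}
{\rm Prob}(J=i)\le N/L_i\le16^{-(i-n-1)}\quad .
\end{equation}

If $J=n$, Eq. (\ref{inside}) applies. If $J=i>n$, then $w=w'w''$, where $w'$ ends one $i$-block and $w''$ begins the next. The joint law of these two blocks is at most $4\,\tau_i\otimes\tau_i$, except for the admixture when both lie in the tile. This follows from Eq. (\ref{compare}), from the bound $2\tau_i$ on single slots of a tile, and from $\ell\ge2$. The exceptional term contributes at most $g(w)$, by Eq. (\ref{rare}).

Each descent by one level costs a factor at most two for a single slot. So under $\tau_i$, the first and the last $(n+1)$-block each have law at most $2^{i-n-1}\tau_{n+1}$. The words $w'$ and $w''$ lie within such blocks, and Eq. (\ref{inside}) applies to each. Altogether,
\begin{equation}
\frac{P(w)}{g(w)}\le e^{\omega_nN}+\sum_{i>n}\frac{1+4^{i-n}e^{2\omega_nN}}{16^{\,i-n-1}}\le8e^{2\omega_nN}\ ,
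\end{equation}
which is the required bound.

\end{appendix}

\begin{thebibliography}{99}

\bibitem{Jaynes} E. T. Jaynes, Information theory and statistical mechanics, Phys. Rev. {\bf 106}, 620 (1957).

\bibitem{HTG} R. Hanel, S. Thurner, and M. Gell-Mann, How multiplicity determines entropy and the derivation of the maximum entropy principle for complex systems, Proc. Natl. Acad. Sci. USA {\bf 111}, 6905 (2014).

\bibitem{TCH} S. Thurner, B. Corominas-Murtra, and R. Hanel, The three faces of entropy for complex systems -- information, thermodynamics and the maxent principle, arXiv:1705.07714 (2017).

\bibitem{HT} R. Hanel and S. Thurner, Equivalence of information production and generalized entropies in complex processes, arXiv:2208.06201 (2022).

\bibitem{Korbel} J. Korbel, Foundations of entropy in complex systems, arXiv:2606.16312 (2026).

\bibitem{GQS} R. Grigorchuk, J.-F. Quint, and A. Shaikh, Multivariate growth and cogrowth, arXiv:2303.04190 (2023).

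\bibitem{GQ} R. Grigorchuk and J.-F. Quint, Directional counting for regular languages, arXiv:2311.10532 (2023).

\bibitem{KQ} T. Kucherenko and A. Quas, Flexibility of the pressure function, arXiv:2108.00451 (2021).

\bibitem{HLT} X. Hou, W. Lin, and X. Tian, Complete realization of multifractal entropy spectra and pressure functions, arXiv:2605.20617 (2026).

\bibitem{Grillenberger} C. Grillenberger, Constructions of strictly ergodic systems I. Given entropy, Z. Wahrscheinlichkeitstheorie verw. Geb. {\bf 25}, 323 (1973).

\bibitem{CT} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{Lanford} O. E. Lanford, Entropy and equilibrium states in classical statistical mechanics, in {\em Statistical Mechanics and Mathematical Problems}, Lecture Notes in Physics {\bf 20} (Springer, Berlin, 1973).

\bibitem{PS} C.-E. Pfister and W. G. Sullivan, Weak Gibbs and equilibrium measures for shift spaces, arXiv:1901.11488 (2019).

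\bibitem{Rockafellar} R. T. Rockafellar, {\em Convex Analysis} (Princeton University Press, Princeton, 1970), Theorems 12.2 and 25.5.

\bibitem{Tsallis} C. Tsallis, Possible generalization of Boltzmann-Gibbs statistics, J. Stat. Phys. {\bf 52}, 479 (1988).

\end{thebibliography}

\end{document}
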